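# A sharp temperature threshold for the cavity method in noisy basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field treatments of $\ell_1$ reconstruction pass through a Gibbs measure at inverse temperature $\beta$. They identify $\beta$ times the thermal variance per coordinate with the zero-temperature susceptibility of the cavity method. We determine how cold a system of $N$ variables can be before this identification fails. The setting is basis pursuit with a Gaussian matrix, a fixed sampling ratio below one, an i.i.d. sub-Gaussian signal, and Gaussian noise of fixed positive variance. As $N,\beta\to\infty$, the identification holds in probability if and only if $\beta=o(N^2)$. The same condition is necessary and sufficient for the cavity field to have its predicted Gaussian law. For $\beta\gg N^2$, a typical sample has susceptibility of order $N^2/\beta$. The disorder average nevertheless keeps the cavity value at least up to $\beta=\exp(N^{1/3})$. The proof rests on an exact sum rule that holds for every measurement matrix of full row rank.

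## I. Introduction

Statistical mechanics studies a large optimization problem by heating it. One computes at inverse temperature $\beta$, lets the number $N$ of variables diverge, and then cools the system. For sparse reconstruction, this was done with replicas in Refs. [1, 2]. The thermal variance per coordinate, $\Delta Q$, vanishes on cooling, but the product $\beta\Delta Q$ remains in the mean field equations.

Ramezanali, Mitra and Sengupta [3] explained this product by the cavity method. Their zero-temperature equations contain an average local susceptibility $\bar\chi$ in its place, and the fluctuation-dissipation relation connects the two. Their finite-temperature derivation assumes that different coordinates are weakly correlated and that the cavity fields are Gaussian. For basis pursuit, this picture cannot persist at all temperatures. At fixed $N$ the Gibbs measure collapses onto a vertex of a polyhedron, and $\beta\Delta Q\to0$. We ask how far the picture extends when $\beta$ grows with $N$.

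Much is known rigorously at the two ends. Message passing and Gaussian comparison describe the minimizer [4–6]. The noisy $\ell_1$ interpolator considered here was studied by the cavity method in Ref. [7] and rigorously in Ref. [8]. Zero-temperature response and leave-one-out formulas are treated in Refs. [9, 10], and convex disordered models at fixed temperature in Refs. [11, 12]. To our knowledge, these results do not locate the boundary between the two regimes. The difficulty is that $\Delta Q$ is needed to small relative error, even when it is almost as small as $N^{-2}$, and the cost function has no strong convexity.

We prove that the boundary is $\beta\asymp N^2$. Beyond it, the cavity value still gives the disorder average, but that average comes from rare samples. A similar separation of mean and typical susceptibilities is familiar in random field systems and directed polymers, where a statistical tilt symmetry fixes the mean [13, 14]. We borrow that idea, together with the second-order Stein approach to fluctuations of a divergence [9]. The marginal stability of random linear programs [15] is the physical background. Our main new ingredient is a sum rule that takes the place of strong convexity.

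Sec. II sets up the model, and Sec. III states the result. Sec. IV derives the sum rule and shows how it leads to self-averaging. Sec. V proves the failure at lower temperatures. The appendices prove the estimates used along the way.

## II. Statistical Mechanics Formulation

Fix $\alpha\in(0,1)$, $\sigma_\zeta>0$, and a sub-Gaussian law $p_0$, which may have an atom at zero. Let $M=\lfloor\alpha N\rfloor$ and
$$y=Hx_0+\zeta .$$
The entries of the $M\times N$ matrix $H$ are $\mathcal N(0,1/M)$, those of $x_0$ have law $p_0$, and those of $\zeta$ are $\mathcal N(0,\sigma_\zeta^2)$. All are independent. The columns of $H$ are $h_a$.

As in Ref. [1], we impose the data exactly at every temperature $T=1/\beta$:
$$P_\beta(dx)\propto e^{-\beta\|x\|_1}\,\delta(y-Hx)\,dx. \tag{1}$$
This is the $\sigma\to0$ limit of the Gibbs measure in Ref. [3]. The symbols $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to $P_\beta$, while $\mathbb E$ and $\mathbb P$ refer to the disorder. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_{3/2}=(\mathbb E|Y|^{3/2})^{2/3}$. Positive constants $c,C$, including those implicit in $O(\cdot)$, depend only on $\alpha,\sigma_\zeta,p_0$.

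The response of $\langle x\rangle$ to a term $-f\cdot x$ in the cost is $\chi=\beta\,\mathrm{Cov}(x)$. We study
$$\kappa=\beta\Delta Q=\frac1N\mathrm{Tr}\,\chi,\qquad \phi=\frac1N\|\chi\|_F .$$
Thus $\kappa$ is the average local susceptibility of one sample, and $\phi$ is the root mean square entry of $\chi$. Two parameters will recur:
$$k=N\sqrt T,\qquad \epsilon=N^{-1/4}+T\ln\beta .$$
Heuristically, $k$ counts the nonzero coordinates of the minimizer that lie within one thermal width $\sqrt T$ of zero.

## III. The Cavity Prediction and Its Range

Let $X_0\sim p_0$ and $G\sim\mathcal N(0,1)$ be independent, and put $\mathrm{soft}(t;\vartheta)=\mathrm{sgn}(t)(|t|-\vartheta)_+$. Write $\tau$ and $\vartheta$ for the quantities $\sigma_\xi$ and $\sigma_{\rm eff}^2$ of Ref. [3]. Its equations for noisy basis pursuit, on the branch $\bar\chi>0$, read
$$
\begin{gathered}
X^*=\mathrm{soft}(X_0+\tau G;\vartheta),\qquad q=\mathbb E(X^*-X_0)^2,\\
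\tau^2=\sigma_\zeta^2+q/\alpha,\qquad \mathbb P(X^*\ne0)=\alpha,\qquad \bar\chi=\alpha\vartheta .
\end{gathered}\tag{2}
$$

A solution exists. For each $\tau>0$, the condition $\mathbb P(X^*\neq0)=\alpha$ determines $\vartheta>0$. The resulting function $\tau^2-q/\alpha$ is continuous and at most $\tau^2$. As $\tau\to\infty$, we have $\vartheta/\tau\to a>0$ and
$$q/\tau^2\to\mathbb E\,\mathrm{soft}(G;a)^2<\mathbb E[G\,\mathrm{soft}(G;a)]=\alpha .$$
Hence the function tends to infinity and takes the value $\sigma_\zeta^2$. We fix any solution. Part (a) below implies that $\bar\chi$ is unique.

**Theorem 1.** *In the model of Sec. II, let $N\to\infty$ and $\beta=\beta_N\to\infty$.*

*(a) If $\beta\le\exp(N^{1/3})$, then $|\mathbb E\kappa-\bar\chi|\le C\sqrt\epsilon$ for large $N$.*

*(b) If $k\ge2$, then for large $N$,*
$$\|\kappa-\bar\chi\|_{3/2}+\|\phi\|_{3/2}\le C\Big(\sqrt{\frac{\ln k}{k}}+\epsilon^{1/13}\Big).$$

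*(c) If $k$ stays bounded, then $\liminf\mathbb P(\kappa\le\eta)>0$ for every $\eta>0$.*

*(d) If $k\to0$, then $\kappa/k^2$ and $k^2/\kappa$ are both bounded in probability.*

*In particular, $\beta\Delta Q\to\bar\chi$ in probability if and only if $\beta=o(N^2)$.*

The second step of the cavity method concerns the field felt by a new constraint. The same threshold governs its law.

**Corollary 2.** *In the same setting, let $h\sim\mathcal N(0,I_N/M)$ be independent of the sample. The thermal law of $\sqrt\beta\,h\cdot(x-\langle x\rangle)$ converges weakly, in probability, to $\mathcal N(0,\bar\chi/\alpha)$ if and only if $\beta=o(N^2)$.*

## IV. Outline of the Approach

We prove two inequalities. The first bounds the correlations $\phi$ in terms of $\kappa$. The second bounds the fluctuations of $\kappa$ in terms of $\phi$. Except in Proposition 3, $N$ and $\beta$ are taken sufficiently large.

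*Moving a Wall:* Let $t_1,\dots,t_N$ be independent exponential variables of mean $T/2$, independent of $x$. For each of the $2N$ indices $j=(a,\pm)$, set
$$\xi_j=(\pm x_a)_++t_a,\qquad B_j=\pm e_a,\qquad A_j=\pm h_a .$$
Then $x=\sum_j\xi_jB_j$ and $\sum_j\xi_j=\|x\|_1+2\sum_at_a$. So $\xi$ has density proportional to $e^{-\beta\sum_j\xi_j}$ on the polyhedron $\{\xi\ge0:\sum_j\xi_jA_j=y\}$. Each kink of the penalty has become a pair of hard walls.

This representation has an exact shift property. For $w\ge0$, the law of $\xi$ with data $y-wA_j$ equals the law of $\xi-we_j$ with data $y$, conditioned on $\xi_j>w$. Measurement noise therefore randomizes the position of every wall.

Define
$$\ell_j=\langle\xi_j\rangle,\qquad \mathbf c_j=\mathrm{Cov}(x,\xi_j)\in\mathbb R^N,\qquad W_j=\frac{|\mathbf c_j|^2}{\ell_j^2},\qquad \gamma_j=\frac{A_j\cdot\zeta}{\sigma_\zeta^2},$$
and let $\eta_j\ge0$ be the thermal density of $\xi_j$ at $0^+$.

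**Proposition 3 (sum rule).** *For every $H$ of full row rank, every $x_0$ and every $\beta>0$,*
$$2\,\mathbb E_\zeta\,\mathrm{Tr}\,\mathrm{Cov}(x)=\sum_{j}\mathbb E_\zeta\big[W_j\,(1+\eta_j\ell_j+\gamma_j\ell_j)\big]. \tag{3}$$

*Proof.* The averages involved are locally Lipschitz in $y$. They and their derivatives grow at most polynomially (Appendix A), and $\ell_j\ge T/2$. We work at a point of differentiability.

A prime denotes the right derivative at $w=0$ along $y-wA_j$. Put $\mu_j(w)=\langle x\mid\xi_j>w\rangle$. The shift property gives
$$\ell_j(w)=\frac{\langle(\xi_j-w)_+\rangle}{\langle 1_{\xi_j>w}\rangle},\qquad \mathbf c_j(w)=\frac{\langle x(\xi_j-w)_+\rangle}{\langle 1_{\xi_j>w}\rangle}-\mu_j(w)\ell_j(w).$$
Differentiation yields $\ell_j'=\eta_j\ell_j-1$ and $\mathbf c_j'=\eta_j\mathbf c_j-\ell_j\mu_j'$. Consequently,
$$\mu_j'\cdot\mathbf c_j=\frac12W_j(1+\eta_j\ell_j)-\Big(\frac{|\mathbf c_j|^2}{2\ell_j}\Big)'. \tag{4}$$

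The shift property also gives $\mu_j'=B_j-JA_j$, where $J=\partial\langle x\rangle/\partial y$. Moreover,
$$\sum_jB_j\mathbf c_j^{\sf T}=\mathrm{Cov}(x),\qquad \sum_jA_j\mathbf c_j^{\sf T}=H\,\mathrm{Cov}(x)=0 .$$
So the left side of Eq. (4) sums to $\mathrm{Tr}\,\mathrm{Cov}(x)$. On the right side the prime is $-A_j\cdot\nabla_y$. Gaussian integration by parts turns the last term into $\frac12W_j\gamma_j\ell_j$. ∎

The scale $N^2$ can be anticipated from Eq. (3). Its left side is of order $NT$. On the right, about $k$ walls lie at distance $\sqrt T$, and each contributes about $NT\phi^2$. This suggests $\phi^2\lesssim1/k$. Appendix B proves the following version, in which
$$\Xi=\mathbb E\frac{\phi^2}{\sqrt{1+\kappa}},\qquad Y=\mathbb E(1+\kappa)^{3/2}.$$

**Proposition 4.** *If $\beta\le\exp(N^{1/3})$ and $\epsilon\le\delta\le1/2$, then*
$$\Xi\le C\,\frac{\ln(1/\delta)}{k}+C(\delta+\epsilon^{1/13})^2\,Y. \tag{5}$$

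*Rotating the Noise into One Constraint:* Choose a basis of measurement space whose first vector is parallel to $\zeta$. The first row of $H$ then acts much like a random external field. Integration by parts in that row gives the second inequality, proved in Appendix C.

**Proposition 5.** *If $\beta\le\exp(N^{1/3})$, then*
$$|\mathbb E\kappa-\bar\chi|\le C\sqrt\epsilon,\qquad \|\kappa-\bar\chi\|_{3/2}\le C\big(\|\phi\|_{3/2}+\sqrt\epsilon\big). \tag{6}$$

*Closing the Inequalities:* Theorem 1(a) is the first half of Eq. (6). For part (b), note that $\Xi$ and $Y$ are finite by Appendix A. Hölder's inequality gives
$$\mathbb E\phi^{3/2}\le\Xi^{3/4}Y^{1/4}.$$
By Eq. (6), $Y\le C+C\,\Xi^{3/4}Y^{1/4}$, and hence $Y\le C(1+\Xi)$.

Insert this in Eq. (5) with $\delta=\max(\epsilon,\delta_0/k)$. For a small constant $\delta_0$, the multiple of $\Xi$ on the right can be absorbed on the left. For $k\ge2$ we obtain
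$$\Xi\le C\Big(\frac{\ln k}{k}+\epsilon^{2/13}\Big),\qquad Y\le C .$$
Thus $\|\phi\|_{3/2}\le C\sqrt\Xi$, and Eq. (6) completes the proof of (b).

*The Cavity Field:* We now deduce Corollary 2 from Theorem 1. Lee and Vempala [16] showed that a log-concave law with covariance $\Gamma$ satisfies $\mathrm{Var}f\le C\|\Gamma\|_F\langle|\nabla f|^2\rangle$.

Let $v,v'$ be independent thermal copies of $\sqrt\beta(x-\langle x\rangle)$. Then $|v|^2/N$ has thermal mean $\kappa$ and variance at most $C\phi\kappa$. Also $\langle(v\cdot v'/N)^2\rangle=\phi^2$. The characteristic function $\psi(t)=\langle e^{ith\cdot v}\rangle$ satisfies
$$\mathbb E_h\psi=\langle e^{-t^2|v|^2/2M}\rangle,\qquad \mathbb E_h|\psi|^2=\langle e^{-t^2|v-v'|^2/2M}\rangle .$$
If $k\to\infty$, part (b) shows that these tend to $e^{-t^2\bar\chi/2\alpha}$ and to its square. This proves convergence.

Otherwise, $k$ is bounded along a subsequence. The thermal variance $h^{\sf T}\chi h$ has $h$-average $N\kappa/M$. By part (c), it is below $\bar\chi/(2\alpha)$ with probability bounded away from zero. This excludes convergence.

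## V. Freezing at a Vertex

Here we prove parts (c) and (d). Almost surely, the minimizer $\hat x$ is unique and has a support $S$ of size $M$. Its dual vector $\lambda$ gives $z=H^{\sf T}\lambda$, with $z_S=\mathrm{sgn}\,\hat x_S$ and positive slacks $d_b=1-|z_b|$ for $b\notin S$. Put
$$\hat u=\hat x-x_0,\qquad D=\frac1{N^2}\sum_{b\notin S}d_b^{-2},\qquad X=\frac1{N^2}\sum_{a\in S}\hat x_a^{-2}.$$
Lemma 6 in Appendix A and the bound $|H^{\sf T}\lambda|\ge\sqrt M$ show that, with probability tending to one,
$$|x_0|,\ |\hat u|\le C\sqrt N,\qquad |\lambda|\ge c\sqrt N. \tag{7}$$
All conditional estimates below are on this event, which depends only on $(x_0,\hat x,\lambda)$.

*The Law of the Vertex:* We use a change of variables of the kind standard for random linear programs [17]. Fix $x_0$, $S$ and $z_S$. Replacing $\zeta=H\hat u$ by $\hat x_S$ produces a Jacobian $|\det H_S|$. Next write
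$$H=\frac{\lambda z^{\sf T}}{|\lambda|^2}+H^\perp,\qquad \lambda^{\sf T}H^\perp=0 .$$
Inserting $1=\int|\det H_S|\,\delta(H_S^{\sf T}\lambda-z_S)\,d\lambda$ shows that
$$dH=|\det H_S|\,|\lambda|^{-N}\,d\lambda\,dz_{S^c}\,dH^\perp .$$
The joint density is therefore proportional to
$$(\det H_S)^2\,|\lambda|^{-N}\exp\Big(-\frac M2\mathrm{Tr}\,H\Sigma^{-1}H^{\sf T}\Big),\qquad \Sigma^{-1}=I+\frac{\hat u\hat u^{\sf T}}{M\sigma_\zeta^2},$$
on the region where $\mathrm{sgn}\,\hat x_S=z_S$ and $|z_b|<1$ for $b\notin S$.

The determinant does not involve $z_{S^c}$. Given $(x_0,\hat x,\lambda)$, it follows that $z_{S^c}$ and $H^\perp$ are independent, with the following laws.

1. The vector $z_{S^c}$ has density proportional to $\exp(-Mz^{\sf T}\Sigma^{-1}z/2|\lambda|^2)$ on the cube.
2. In a basis of $\lambda^\perp$, the law of $H^\perp$ is that of $M-1$ independent $\mathcal N(0,\Sigma/M)$ rows, reweighted by $(\det H_S)^2$.

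All eigenvalues of $\Sigma$ equal $1$, except one in $[c,1]$. We write $\mathcal F$ for the data $(x_0,\hat x,\lambda,z)$, and $\mathbb E_0$ for the Gaussian average in item 2 before reweighting.

*Small Slacks and Small Coordinates:* By Eq. (7), the density in item 1 has logarithmic derivative $O(1+|x_{0b}|)$ in $z_b$. Given the other slacks, $d_b$ therefore has density at most $K_b=C(1+|x_{0b}|)$. Here $\sum_bK_b\le CN$ and $\max_bK_b\le C\sqrt N$. Successive conditional distribution functions provide independent uniform variables $U_b\le K_bd_b$.

For fixed $R>0$ and large $N$, the event that $U_b\ge RK_b/N$ for every $b$ has probability at least $e^{-CR}$. Conditional on it, $D$ has mean at most $C/R$. Taking $R$ small shows that $D$ is bounded in probability. Taking $R$ large gives, for each fixed $\delta>0$ and large $N$,
$$\mathbb P(D\le\delta\mid x_0,\hat x,\lambda)\ge\tfrac12e^{-C/\delta}. \tag{8}$$
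At least $cN$ indices $b\notin S$ have $|x_{0b}|\le C$. Their slacks have conditional densities at least $c$ on $(0,1)$. Hence $N\min_bd_b$ is also bounded in probability.

Now move $y$ along $h_a$. While $\hat x_a\ne0$, the same dual vector stays optimal, $\hat x_a$ moves at unit speed, and the other coordinates stay fixed. On each such line, the event $0<|\hat x_a|<t$ therefore has length at most $2t$. Averaging over the noise gives $\mathbb P(0<|\hat x_a|<t)\le Ct$. A union bound below $t=1/(N\sqrt L)$ and Markov's inequality above it yield
$$\mathbb P(X>L)\le C/\sqrt L. \tag{9}$$

*Displacements from the Vertex:* A feasible $x$ is determined by its restriction $w$ to $S^c$, which we extend by zero on $S$. Explicitly, $x_S-\hat x_S=-H_S^{-1}Hw$. We claim that, for fixed $w$ and $a\in S$,
$$\mathbb E\big[(x_a-\hat x_a)^2\mid\mathcal F\big]\le C|w|^2. \tag{10}$$

Let $V$ be an $N\times M$ matrix with orthonormal columns, and put $\Gamma=V^{\sf T}\Sigma V$. Whitening the Gaussian rows gives
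$$\mathbb E_0(\det HV)^2=\frac{(M-1)!}{M^{M-1}|\lambda|^2}\,\det\Gamma\;(V^{\sf T}z)^{\sf T}\Gamma^{-1}(V^{\sf T}z).$$
The matrix $\Gamma$ again has at most one eigenvalue different from $1$, and it lies in $[c,1]$. So this expectation is comparable to $|V^{\sf T}z|^2$ times a factor independent of $V$.

By Cramer's rule, the left side of Eq. (10) is $|w|^2$ times a ratio of two such expectations. In the denominator, $V$ consists of the coordinate vectors of $S$, so $|V^{\sf T}z|^2=M$. In the numerator, $e_a$ is replaced by $w/|w|$, and $|V^{\sf T}z|^2\le N$. This proves Eq. (10).

*Comparison with a Product Measure:* For feasible $x$,
$$\|x\|_1-\|\hat x\|_1=\sum_{b\notin S}(|x_b|-z_bx_b)+\sum_{a\in S}(|x_a|-z_ax_a).$$
Let $Q$ be the Gibbs measure with the second sum omitted. Under $Q$, the coordinates $x_b$, $b\notin S$, are independent. Each is a difference of exponential variables with means $T/(1\mp z_b)$. Its second moment is at most $4T^2/d_b^2$, and its density is at most $\beta d_b$.

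The omitted sum is nonnegative, and it vanishes unless a coordinate in $S$ changes sign. Let $p$ be the $Q$-probability of such a change. If $p\le1/2$, then $P_\beta\le2Q$, and so
$$\kappa\le\kappa_Q:=\frac{2\beta}N\int|x-\hat x|^2\,dQ .$$
The law of $w$ under $Q$ is determined by $\mathcal F$. Equation (10) and Chebyshev's inequality therefore give
$$\mathbb E[p\mid\mathcal F]\le Ck^4DX,\qquad \mathbb E[\kappa_Q\mid\mathcal F]\le Ck^2D. \tag{11}$$

Suppose $k$ is bounded. By Eq. (9), we can fix $L$ so that $X\le L$ and Eq. (7) hold together with probability at least $1/2$. By Eq. (8), adding the condition $D\le\delta$ leaves probability at least $\frac14e^{-C/\delta}$. For sufficiently small $\delta$, Eq. (11) then gives $p\le1/2$ and $\kappa_Q\le\eta$ with conditional probability at least $1/2$. This proves (c).

If $k\to0$, Eq. (11) shows that $p\to0$ in probability and that $\kappa/k^2$ is bounded in probability.

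*The Softest Edge:* It remains to bound $\kappa$ from below. Let $b$ have the smallest slack, and let $v_b=e_b-H_S^{-1}h_b$, with the second term supported on $S$. Under $Q$, the projection of $x$ on $v_b/|v_b|$ is $|v_b|x_b$ plus an independent variable. When $p\le1/2$, its density under $P_\beta$ is thus at most $2\beta d_b/|v_b|$. Consequently,
$$\kappa\ge c\,k^2\,\frac{|v_b|^2/N}{(Nd_b)^2}. \tag{12}$$

Put $I=S\cup\{b\}$, $\widetilde H=H_I\Sigma_{II}^{-1/2}$ and $\omega=\Sigma_{II}^{-1/2}e_b$. Let $n$ be a unit null vector of $\widetilde H$ with a random sign. Under $\mathbb E_0$, one row of $\widetilde H$ is fixed and the others are isotropic. So $n$ is uniform on the unit sphere of an $M$-dimensional space and independent of $\det\widetilde H\widetilde H^{\sf T}$. Furthermore,
$$(\det H_S)^2=\det\Sigma_{II}\,\det(\widetilde H\widetilde H^{\sf T})\,(\omega\cdot n)^2,\qquad v_b=\frac{\Sigma_{II}^{-1/2}n}{\omega\cdot n}.$$
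Since $|\Sigma_{II}^{-1/2}n|\ge1$,
$$\mathbb E\big[|v_b|^{-2}\mid\mathcal F\big]\le\frac{\mathbb E_0(\omega\cdot n)^4}{\mathbb E_0(\omega\cdot n)^2}\le\frac{3|\omega|^2}{M+2}\le\frac CN .$$
Both $N/|v_b|^2$ and $Nd_b$ are thus bounded in probability. Equation (12) completes the proof of (d).

## VI. Afterword

The cavity susceptibility describes individual samples of noisy basis pursuit throughout the range $N^{-2}\ll T\ll1$, and the lower end of this range cannot be improved. The disorder average of $\beta\Delta Q$ gives no sign of the breakdown. For $\exp(-N^{1/3})\le T\ll N^{-2}$, the mean tends to $\bar\chi$ while the median tends to zero.

Both inequalities of Sec. IV use the measurement noise. Its variance may be any fixed positive number, but the proof does not cover the noiseless error-prone phase. We have also not determined the limiting law of $\kappa$ at fixed $k$, nor shown that the rate in Theorem 1(b) is optimal. The sum rule itself needs no randomness in $H$, so it may be useful for the non-random matrices raised at the end of Ref. [3].

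## Appendix A: Typical Samples

We use the following standard facts about log-concave laws [18–20].

- **(L1)** Marginals of log-concave functions are log-concave.
- **(L2)** For a seminorm of a log-concave vector, each fixed $L^p$ norm is at most a constant times the mean. A real log-concave variable deviates from its mean by $t$ standard deviations with probability at most $e^{1-t}$. If it is nonnegative, its standard deviation is at most its mean.
- **(L3)** A centered log-concave density with identity covariance in dimension one or two satisfies $c\,1_{|v|\le c}\le p(v)\le Ce^{-c|v|}$.
- **(L4)** If $v$ has density $e^{-U}$ in dimension $n$, with $U$ convex, then $U(\langle v\rangle)\le\langle U\rangle\le\min U+n$.

Replace $\zeta$ by $r\zeta$. Let $\mathcal E(r)$ be the resulting minimum of $\|x\|_1$, and let $F(r)$ be $-T$ times the logarithm of the partition function in Eq. (1). By (L1), $F$ is convex. Put
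$$e_0=\mathbb E|X^*|>0,\qquad e_1=\alpha\sigma_\zeta^2/\vartheta,\qquad \mathcal K=\{x:Hx=y,\ \|x\|_1\le\mathcal E(1)+N\epsilon\}.$$

**Lemma 6.** *There is an event $\mathcal G$ of probability at least $1-e^{-c\sqrt N}$ on which the following hold.*

*(G1) The singular values of $H$ lie in $[c,C]$, and $\|v\|_1\ge c\sqrt N|v|$ on $\ker H$. Also $|x_0|\le C\sqrt N$, $|\zeta|^2=M\sigma_\zeta^2+O(N\epsilon)$, and $\sum_j\gamma_j^4\le CN$.*

*(G2) We have $\mathcal E(1)\le CN$ and $T\kappa\le C\sqrt\epsilon$. Every $x\in\mathcal K$ satisfies $|x-x_0|^2=Nq+O(N\sqrt\epsilon)$.*

*(G3) $F'(r)=N(e_1+O(\sqrt\epsilon))$ for $|r-1|\le\sqrt\epsilon$.*

*Proof.* Statement (G1) follows from Kashin's theorem and standard concentration bounds [21]. For its last part, apply Gaussian concentration to the $C$-Lipschitz function $\zeta\mapsto\|H^{\sf T}\zeta\|_4$, whose mean is $O(N^{1/4})$.

Let $r$ be one of the five numbers $1+i\sqrt\epsilon$ with integer $|i|\le2$. Write $u=x-x_0$ and $\tilde u=(u,-r\sigma_\zeta\sqrt M)$. Feasibility means that $\tilde u$ lies in the kernel of the standard Gaussian matrix $[\sqrt MH,\ \zeta/\sigma_\zeta]$. By (G1), feasible points with $\|x\|_1\le N(e_0+1)$ have $|u|\le C_0\sqrt N$.

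We use the Gaussian min-max theorem [5] in the following form. For independent standard Gaussian vectors $\tilde g=(g,g_{N+1})\in\mathbb R^{N+1}$ and $g'\in\mathbb R^M$, put
$$\Psi(\tilde u)=\tilde g\cdot\tilde u-|g'|\,|\tilde u| .$$
The kernel meets a compact set $\mathcal U$ with probability at most $2\mathbb P(\max_{\mathcal U}\Psi\ge0)$. If $\mathcal U$ is also convex, the kernel misses it with probability at most $2\mathbb P(\max_{\mathcal U}\Psi\le0)$. We apply this conditionally on $x_0$.

Set $x^*=\mathrm{soft}(x_0+\tau g;\vartheta)$, $u^*=x^*-x_0$ and $\tilde u^*=(u^*,-\sigma_\zeta\sqrt M)$. Outside an event of probability $e^{-c\sqrt N}$, we have $|x^*|^2\le CN$ and $|g_{N+1}|\le N^{1/4}$. With the same probability, Bernstein's inequality and Eq. (2) give, with errors $O(N\epsilon)$,
$$\|x^*\|_1=Ne_0,\qquad |u^*|^2=Nq,\qquad |\tilde u^*|^2=M\tau^2,\qquad g\cdot u^*=M\tau,\qquad |g'|^2=M .$$
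The vector $(\tau g-u^*)/\vartheta$ is a subgradient of $\|\cdot\|_1$ at $x^*$. Hence, whenever $|u|\le C_0\sqrt N$ and $\Psi(\tilde u)\ge0$,
$$\vartheta\big(\|x\|_1-Ne_0-Ne_1(r-1)\big)\ge|\tilde u^*||\tilde u|-\tilde u^*\cdot\tilde u-CN\epsilon. \tag{A1}$$

In the other direction, take $x=(1+t)x^*$ with $t=O(\sqrt\epsilon)$. Taylor expansion gives
$$\Psi(\tilde u)=\frac{N\vartheta}{\tau}\big(te_0-e_1(r-1)\big)+O\big(N(\epsilon+t^2)\big).$$
This is positive for $t=e_1(r-1)/e_0+C\epsilon$, with $C$ large. Apply the two comparison statements to sublevel sets of $\|x\|_1$, restricted to $|u|\le C_0\sqrt N$ for the lower bound. They show that, with the required probability,
$$\mathcal E(r)=N\big(e_0+e_1(r-1)+O(\epsilon)\big). \tag{A2}$$

For $r=1$, comparing last coordinates gives
$$|\tilde u^*||\tilde u|-\tilde u^*\cdot\tilde u=\frac{|\tilde u^*||\tilde u|}{2}\Big|\frac{\tilde u}{|\tilde u|}-\frac{\tilde u^*}{|\tilde u^*|}\Big|^2\ge\frac cN\big(|u|^2-|u^*|^2\big)^2 .$$
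Consider the set where $|u|\le C_0\sqrt N$, $\|x\|_1\le N(e_0+C\epsilon)$ and $\big||u|^2-Nq\big|\ge C'N\sqrt\epsilon$. For large $C'$, Eq. (A1) and the first comparison statement show that the kernel misses this set. This proves the assertion about $\mathcal K$.

Since $\mathcal K$ is convex, the parallelogram identity gives $(\mathrm{diam}\,\mathcal K)^2\le CN\sqrt\epsilon$. Convexity also gives, for feasible $x$,
$$|x-\hat x|\le\mathrm{diam}\,\mathcal K\,\Big(1+\frac{\|x\|_1-\mathcal E(1)}{N\epsilon}\Big).$$
By (L4), the bracket has thermal mean at most $2$. Fact (L2) now yields $T\kappa\le C\sqrt\epsilon$.

Finally, let $\hat x_r$ be the minimizer for noise $r\zeta$. For $v\in\ker H$,
$$\max\big(\mathcal E(r),\,\|v\|_1-\mathcal E(r)\big)\le\|\hat x_r+v\|_1\le\mathcal E(r)+\|v\|_1 .$$
Normalize Lebesgue measure on $\ker H$ so that $\int e^{-\|v\|_1}dv=1$, which only shifts $F$ by a constant. Integrating these bounds gives
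$$(1-2T)\,\mathcal E(r)\le F(r)\le\mathcal E(r)+NT\ln\beta .$$
So Eq. (A2) holds for $F$ at the five points. Convexity gives (G3). ∎

*Exceptional Samples:* Parametrizing the feasible space shows that thermal moments of $x$ and $\xi$ are locally Lipschitz in $(H,y)$ when $H$ has full rank. The derivative of $\langle O(x)\rangle$ along $y+tHw$ is, almost everywhere,
$$\langle w\cdot\nabla O\rangle-\beta\,\mathrm{Cov}(O,\,w\cdot\mathrm{sgn}\,x).$$
By (L2) and (L4), the moments and derivatives that we use are bounded by a fixed polynomial in $N$, $\beta$, $T$, $|x_0|$, $|\zeta|$, $\|H\|$ and $1/\sigma_{\min}(H)$. For $\beta\ge1$, its second moment is at most $(N\beta)^C$. When $\beta\le\exp(N^{1/3})$, the complement of $\mathcal G$ therefore contributes at most $e^{-c\sqrt N}$ to every expectation in Appendices B and C. This remains true after multiplication by any fixed power of $N\beta$.

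## Appendix B: From the Sum Rule to Weak Correlations

We prove Proposition 4. Let $\nu_j$ be the thermal standard deviation of $\xi_j$, and let $\Lambda$ be the largest eigenvalue of $\mathrm{Cov}(x)$. Put $\nu=\sqrt{T(1+\kappa)}$. Then
$$\Lambda\le NT\phi,\qquad |\mathbf c_j|^2\le\Lambda\nu_j^2,\qquad \nu_j\le\ell_j,\qquad \sum_j\nu_j^2\le2N\nu^2 .$$
On $\mathcal G$ we also have $\nu\le C\epsilon^{1/4}$.

### 1. The noise term

Young's inequality gives $1+t\ge\frac34(1-|t|^{4/3})$. We apply it with $t=\gamma_j\ell_j$. On $\mathcal G$, Hölder's inequality bounds the resulting error:
$$\sum_jW_j|\gamma_j\ell_j|^{4/3}\le\Lambda\sum_j(\nu_j|\gamma_j|)^{4/3}\le C\Lambda N\nu^{4/3}.$$
Dropping the nonnegative terms $\eta_j\ell_j$ from Eq. (3), and using $\mathbb E\kappa\le C$ from Proposition 5, we find
$$\sum_j\mathbb EW_j\le CNT+C\epsilon^{1/12}N^2T^{3/2}\,\mathbb E\big[\phi\sqrt{1+\kappa}\,\big]. \tag{B1}$$

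### 2. Bringing a wall close

Work on $\mathcal G$, and fix a large constant $L$. Call $j$ *regular* if $\nu_j\le L\nu$, $\ell_j\le L$ and $|\gamma_j|\le L$. By (L4), $\sum_j\ell_j\le CN$. So at most $CN/L$ indices are irregular.

By (G1), deleting a sufficiently small fraction of the coordinates of a vector in $\ker H$ leaves a fixed fraction of its Euclidean norm. The rows of $\mathrm{Cov}(x)$ lie in $\ker H$, and its column $a$ is $\mathbf c_{(a,+)}-\mathbf c_{(a,-)}$. Therefore
$$(NT\phi)^2\le C\sum_{j\text{ regular}}|\mathbf c_j|^2. \tag{B2}$$

Indices with $|\mathbf c_j|^2\le\delta\Lambda\nu^2$ contribute at most $2N\delta\Lambda\nu^2$ to this sum. Put $\rho=C_1\nu\ln(1/\delta)$, where $C_1$ is a large constant. Since $\delta\ge\epsilon$, we have $\rho\le1/4$ for small $\epsilon$. We claim that every remaining regular index satisfies
$$\frac{|\mathbf c_j|^2}{\rho}\le W_j(y)+36\int_0^LW_j(y-wA_j)\,dw. \tag{B3}$$

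If $\ell_j\le2\rho$, the first term suffices. Otherwise, take $w\in[\ell_j-2\rho,\ell_j-\rho]\subset[0,L]$. By (L2), the event $\xi_j\le w$ has thermal probability $p\le e\,\delta^{C_1/L}$.

Now condition on the complement of this event. By Hölder's inequality and the fourth moment bounds in (L2), the covariance of $\xi_j$ with any unit projection of $x$ changes by at most $C\sqrt{p\Lambda}\,\nu_j$. The mean of $\xi_j$ changes by at most $C\sqrt p\,\nu_j$. For large $C_1$, these changes are at most $|\mathbf c_j|/2$ and $\rho$, respectively. The shift property then gives
$$W_j(y-wA_j)\ge\frac{|\mathbf c_j|^2/4}{(3\rho)^2}.$$
Integration over an interval of length $\rho$ proves Eq. (B3).

For regular $j$ and $0\le w\le L$, the ratio of the noise densities at $\zeta-wA_j$ and at $\zeta$ is
$$\exp\big(w\gamma_j-w^2|A_j|^2/2\sigma_\zeta^2\big)\ge c .$$
Hence the right side of Eq. (B3), restricted to $\mathcal G$ and to regular $j$, has expectation at most $C\,\mathbb EW_j$. Dividing Eq. (B2) by $\nu$ and averaging gives
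$$\mathbb E\Big[1_{\mathcal G}\frac{(NT\phi)^2}{\nu}\Big]\le C\ln(1/\delta)\sum_j\mathbb EW_j+C\delta N\,\mathbb E[\Lambda\nu].$$
Insert Eq. (B1) and divide by $N^2T^{3/2}$. This yields
$$\Xi\le C\frac{\ln(1/\delta)}k+C(\delta+\epsilon^{1/13})\,\mathbb E\big[\phi\sqrt{1+\kappa}\,\big].$$
The last expectation is at most $\sqrt{\Xi Y}$. Equation (5) follows. ∎

## Appendix C: Self-averaging of the Susceptibility

We prove Proposition 5, using nothing from Appendix B. Put
$$g=\sqrt M\,H^{\sf T}\zeta/|\zeta|,\qquad s=\sqrt M\,|\zeta| .$$
Let $H'$ be the projection of $H$ on $\zeta^\perp$, written in an orthonormal basis that depends only on the direction of $\zeta$. Then $g,s,H',x_0$ are independent. The vector $g$ is standard Gaussian, and the density of $s$ is at most $C/\sqrt N$. For $u=x-x_0$, the constraints become $H'u=0$ and $g\cdot u=s$.

### 1. Differentiating the mean

Let $\mu(du)=e^{-\beta\|x_0+u\|_1}du$ on $\ker H'$, and put $I_O=\int O(u)\,\delta(g\cdot u-s)\,\mu(du)$. Then $\partial_{g_a}I_O=-\partial_sI_{u_aO}$. We now regard $F=-T\ln I_1$ as a function of $s$. With $m=\langle u\rangle$ and $\theta=\partial_sF$, the quotient rule gives, almost everywhere,
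$$\frac{\partial m_b}{\partial g_a}=\theta\chi_{ab}-T\,\partial_s\chi_{ab}-m_a\,\partial_sm_b. \tag{C1}$$

Set $\bar\theta=\sigma_\zeta/\vartheta$. By (L4), $\langle x\rangle\in\mathcal K$. On $\mathcal G$, Lemma 6 therefore gives
$$\theta=\bar\theta+O(\sqrt\epsilon),\qquad g\cdot m=s=N\bar\theta\,(\bar\chi+O(\epsilon)),\qquad |m|\le C\sqrt N. \tag{C2}$$
It remains to control the two derivatives in $s$ in Eq. (C1).

### 2. Replacing the constraint by a tilt

We compare the constrained measure with an exponential tilt, a standard device for log-concave measures [18].

**Lemma 7.** *Let $(Z,V)$ be log-concave in the plane, and let $Z$ have mean $s$ and standard deviation $\omega>0$. At $s'=s$, whenever the derivatives exist,*
$$\big|\partial_{s'}\mathrm E[V\mid Z=s']\big|\le\frac{C\sqrt{\mathrm{Var}V}}{\omega},\qquad \big|\partial_{s'}\mathrm{Var}(V\mid Z=s')\big|\le\frac C\omega\,\mathrm{Var}(V\mid Z=s).$$

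*Proof.* Subtract from $V$ its linear regression on $Z$, whose slope is at most $\sqrt{\mathrm{Var}V}/\omega$ in absolute value. If nothing remains, the claim is immediate. Otherwise, center and rescale so that the joint density $p$ has identity covariance.

For $i=0,1,2$, the functions $s'\mapsto\int_0^\infty v^ip(s',\pm v)\,dv$ are log-concave by (L1). By (L3), they lie between $c$ and $C$ on a fixed neighborhood of zero. So they are $C$-Lipschitz near zero, which bounds the derivatives of the first two conditional moments. The conditional density at zero is bounded by (L3), so its variance is at least $c$. ∎

Let $\mu_t$ be the probability measure proportional to $e^{\beta t\,g\cdot u}\mu$. Under $\mu_t$, the variable $g\cdot u$ has the positive log-concave density
$$p_t(s')\propto e^{-\beta(F(s')-ts')} .$$
Its mean increases through all of $\mathbb R$ as $t$ ranges over the open interval of admissible tilts. Choose $t$ so that the mean is $s$, and let $\omega$ be the standard deviation. Then $ds=\beta\omega^2\,dt$. Conditioning $\mu_t$ on $g\cdot u=s'$ gives the Gibbs measure at $s'$, so Lemma 7 applies to every projection of $u$.

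By (L4), $F(s)-ts\le F(s')-ts'+T$ for all $s'$. On $\mathcal G$, take $s'=s(1\pm\sqrt\epsilon)$ and use (G3) to get $t=\bar\theta+O(\sqrt\epsilon)$. It follows that $\ln p_t$ is $C\beta\sqrt\epsilon$-Lipschitz on $[s,s+T/\sqrt\epsilon]$. Thus $p_t(s)\le C\beta\sqrt\epsilon$. Since (L3) gives $p_t(s)\ge c/\omega$, we have $T/\omega\le C\sqrt\epsilon$. Lemma 7 now yields
$$-C\sqrt\epsilon\,\chi\preceq T\,\partial_s\chi\preceq C\sqrt\epsilon\,\chi\qquad\text{on }\mathcal G. \tag{C3}$$

For the other derivative, define
$$\Phi(f)=T\ln\int e^{\beta f\cdot u}\,\mu(du).$$
This convex function does not depend on $g$ or $s$, and it is smooth on its open domain. The mean of $\mu_t$ is $\nabla\Phi(tg)$, and its total variance is $T\Delta\Phi(tg)$. The mean satisfies all the constraints. Applying (L4) to $\mu_t$, and comparing with $\hat x-x_0$, shows that $x_0+\nabla\Phi(tg)\in\mathcal K$. On $\mathcal G$, therefore, $|\nabla\Phi(tg)|<R$ with $R=C\sqrt N$.

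Lemma 7 gives $|\partial_sm|^2\le CT\Delta\Phi(tg)/\omega^2$. Averaging over $s$ and changing variables to $t$, we obtain
$$\mathbb E_s\big[1_{\mathcal G}|\partial_sm|^2\big]\le\frac C{\sqrt N}\int_{\bar\theta/2}^{2\bar\theta}\Delta\Phi(tg)\,1_{\{|\nabla\Phi(tg)|<R\}}\,dt,$$
where the integrand is zero outside the domain of $\Phi$.

If the open set $\{|\nabla\Phi|<R\}$ is nonempty, let $\Phi_R$ be the supremum of the tangent planes of $\Phi$ at its points. This function is convex and $R$-Lipschitz, and it equals $\Phi$ on that set. Its distributional Laplacian is a nonnegative measure. Gaussian integration by parts thus bounds the $g$-average of the integrand by
$$t^{-1}\,\mathbb E_g\big[g\cdot\nabla\Phi_R(tg)\big]\le R\sqrt N/t\le CN .$$
Hence
$$\mathbb E\big[1_{\mathcal G}|\partial_sm|^2\big]\le C\sqrt N. \tag{C4}$$

### 3. Gaussian integration by parts

By Eqs. (C1)–(C3), on $\mathcal G$,
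$$
\begin{aligned}
\mathrm{div}_g\,m-g\cdot m&=N\bar\theta(\kappa-\bar\chi)+O\big(N\sqrt\epsilon\,(1+\kappa)+\sqrt N\,|\partial_sm|\big),\\
\|\nabla_gm\|_F&\le CN\phi+C\sqrt N\,|\partial_sm| .
\end{aligned}\tag{C5}
$$
The function $m$ is locally Lipschitz in $g$ off the row space of $H'$, which almost every coordinate line avoids. With the moment bounds of Appendix A, this places $m$ in the Gaussian Sobolev space $W^{1,3/2}$.

The left side of the first line therefore has mean zero. By Eq. (C4), the term $\sqrt N|\partial_sm|1_{\mathcal G}$ has $L^2$ norm $O(N^{3/4})=O(N\epsilon)$. Thus
$$|\mathbb E\kappa-\bar\chi|\le C\sqrt\epsilon\,(1+\mathbb E\kappa),$$
which proves the first half of Eq. (6).

For the second half, we use Meyer's inequality [22, Sec. 1.5]. For $1<p<\infty$ and a vector field $m\in W^{1,p}$ of a standard Gaussian vector $g$, it states that
$$\mathbb E|\mathrm{div}\,m-g\cdot m|^p\le C_p\big(\mathbb E|m|^p+\mathbb E\|\nabla m\|_F^p\big),$$
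with $C_p$ independent of the dimension. Apply it with $p=3/2$, conditionally on the other variables, and then average. Equations (C2), (C4) and (C5) give
$$\|\kappa-\bar\chi\|_{3/2}\le C\|\phi\|_{3/2}+C\sqrt\epsilon\,\big(1+\|\kappa-\bar\chi\|_{3/2}\big).$$
Absorbing the last term completes the proof. ∎
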